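\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\LD}{\mathord{\backslash}}
\newcommand{\RD}{\mathord{/}}
\newcommand{\PR}{\bullet}
\newcommand{\LDI}{\LD\!\!\LD}
\newcommand{\RDI}{\RD\!\!\RD}
\newcommand{\ID}{\mathit{IDFNL}}
\newcommand{\den}[1]{[\![#1]\!]}
\newcommand{\sub}{\operatorname{sub}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\mF}{\operatorname{mF}}
\newcommand{\mC}{\operatorname{mC}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\ok}{\mathit{ok}}
\let\phi\varphi

\begin{document}
\title{Invariants and lengths of proofs in the Distributive Full Non-associative Lambek Calculus with iterative division}
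\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the size of proofs in Sedl\'ar's axiomatization of the Distributive Full Non-associative Lambek Calculus with iterative division. Every valid sequent of length $n$ has a proof of length $2^{O(n)}$. This is optimal: for infinitely many $n$, some valid sequent of length $O(n)$ can be proved only with an induction invariant of length $2^{\Omega(n)}$. For a second family of sequents, a lower bound of $2^{n^{1/2-o(1)}}$ holds even if the substitution rule is allowed and formulas are written as circuits. The lower bounds on proofs are unconditional and extend to every finite system of schematic rules that preserve validity in relational models.
\end{abstract}

\section{Introduction}

The iterative division operators $\LDI$ and $\RDI$ were added to the Distributive Full Non-associative Lambek Calculus by Sedl\'ar \cite{Sedlar}. The formula $A \LDI B$ behaves as the infinite conjunction of $A \LD B$, $A \LD (A \LD B)$ and so on. It says that $B$ is guaranteed after any positive number of compositions with inputs of type $A$. Sedl\'ar proved that the logic is decidable and that it is axiomatized by a finite system, $\ID$, whose characteristic rule is induction: if $X$ entails $A \LD X$, then $X$ entails $A \LDI X$. We call $X$ the \emph{invariant} of such an inference.

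His completeness proof applies induction to formulas that list a set of states of a finite canonical model. These formulas may be exponentially longer than the sequent being proved. One might hope to do better, since an invariant can itself contain products and iterative divisions, and one large induction can sometimes be replaced by many small ones.

\begin{example}\label{ex:stock}
A robot looks after a stock, which is a subset of a catalogue of $n$ items. It has a program that tests whether a set of items is sufficient, and supersets of sufficient sets are sufficient. The robot repeatedly chooses a set $y$ and tests it. If $y$ is sufficient, then $y$ becomes the new stock. If not, the robot raises an alarm in case the stock is included in $y$. Given a sufficient initial stock, the alarm is never raised, because ``the stock is sufficient'' is an invariant. Yet this invariant may have no short expression in terms of $\land$ and $\lor$, even though the testing program is short. Is there some other argument that avoids it?
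\end{example}

We show that, for a suitable formalization of the example, there is not. Given a non-constant monotone Boolean function $f$ with a program of size $m$, we construct a valid sequent of length $O(m)$ with a single occurrence of $\LDI$. \emph{Every} $\ID$-proof of this sequent contains an invariant from which a monotone formula for $f$ can be read off, with no increase in length.

Known lower bounds for monotone computation then have two consequences. Firstly, invariants of length $2^{\Omega(n)}$ are unavoidable for some sequents of length $O(n)$. We also prove that $2^{O(n)}$ symbols always suffice for a whole proof, so the exponent is optimal up to a constant factor. Secondly, since the bound concerns one formula in the proof, its version for circuits survives the addition of the \emph{substitution rule}. It gives proofs with substitution a lower bound of $2^{n^{1/2-o(1)}}$. Both lower bounds on proofs hold for all finite systems of rules that preserve validity in models. They also hold in the presence of the Weak contraction and Weak commutativity axioms discussed in \cite{Sedlar}.

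Section \ref{sec:proofs} fixes the measures of proofs and gives the upper bound. The hard sequents are constructed in Section \ref{sec:sequents} and the lower bounds are proved in Section \ref{sec:lower}. Section \ref{sec:conclusion} discusses the limits of the method.

\textit{Related work.} The use of monotone circuits against Hilbert-style systems for non-classical logics is due to Hrube\v{s} \cite{Hrubes2007,Hrubes2009}. His exponential bounds on the number of lines were extended by Je\v{r}\'abek \cite{Jerabek2009} to modal and superintuitionistic logics of unbounded branching, and by Jalali \cite{Jalali} to substructural logics; see \cite{TabatabaiJalali} for linear logics. These bounds have the form $2^{n^{\varepsilon}}$ with $\varepsilon<1$, and the method does not reach systems with substitution. Indeed, Je\v{r}\'abek showed that versions of Hrube\v{s}'s tautologies have polynomial-size proofs with substitution. For the substitution systems of the usual modal logics and of intuitionistic logic, the superpolynomial lower bounds known to us depend on assumptions such as $\mathrm{NP}\neq\mathrm{PSPACE}$; see \cite{Jerabek2023}. Our argument instead uses non-standard interpretations of iteration, an idea familiar from dynamic logic \cite[ch.\ 6]{Harel}. Berardi and Tatsuta \cite{Berardi} prove a first-order unprovability result using a model in which induction holds for all definable sets. In our models it holds for the sets with short definitions. The monotone lower bounds themselves are taken from \cite{PitassiRobere} and \cite{CKR}.

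\section{Proofs and invariants}\label{sec:proofs}

Formulas are built from variables and $\top,\bot$ by $\land,\lor,\PR,\LD,\RD,\LDI,\RDI$. \emph{Lattice formulas} use only $\top,\bot,\land,\lor$. Empty conjunctions and disjunctions are $\top$ and $\bot$, respectively.

A \emph{Do\v{s}en model} $\langle S,R,V\rangle$ consists of a non-empty set $S$, a relation $R\subseteq S^3$ and an assignment $V$ of subsets of $S$ to variables. The assignment extends to a map $E\mapsto\den{E}$ on all formulas by means of the lattice operations on subsets of $S$ and
\begin{gather*}
X\PR Y=\{u\mid Rstu \text{ for some } s\in X,\ t\in Y\},\\
X\LD Y=\{s\mid X\PR\{s\}\subseteq Y\},\qquad Y\RD X=\{s\mid \{s\}\PR X\subseteq Y\},\\
X\LDI Y=(X\LD Y)\cap (X\LD(X\LD Y))\cap\cdots,\qquad
Y\RDI X=(Y\RD X)\cap((Y\RD X)\RD X)\cap\cdots.
\end{gather*}
A sequent $A\vdash B$ is \emph{valid in the model} iff $\den{A}\subseteq\den{B}$, and \emph{valid} iff it is valid in all models.

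The system $\ID$ of \cite{Sedlar} has the usual axioms and rules of bounded distributive lattices, including transitivity of $\vdash$. It also has the residuation rules, which make $A\PR B\vdash C$, $B\vdash A\LD C$ and $A\vdash C\RD B$ interderivable. For $\LDI$ it has
\begin{gather*}
A\LDI B\land A\LDI C\vdash A\LDI(B\land C),\qquad
A\LDI B\dashv\vdash A\LD B\land A\LD(A\LDI B),\\[1mm]
\frac{A\vdash B\quad C\vdash D}{B\LDI C\vdash A\LDI D}\ \text{(monotonicity)},\qquad
\frac{X\vdash A\LD X}{X\vdash A\LDI X}\ \text{(induction)},
\end{gather*}
and for $\RDI$ it has their mirror images.

Throughout, $L$ is one of the four systems obtained from $\ID$ by adding none, one or both of
\[
A\land A\LD B\vdash B\quad\text{(Weak contraction)},\qquad
A\PR B\vdash B\PR A\quad\text{(Weak commutativity)}.
\]
An \emph{$L$-model} is required to satisfy $Rsss$ for all $s$ if $L$ has the first axiom, and $Rstu\Rightarrow Rtsu$ if $L$ has the second. A \emph{calculus for $L$} is a finite set of schematic axioms and rules, where the axioms are valid in every $L$-model and the rules preserve validity in each $L$-model. The system $L$ is itself such a calculus.

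\begin{definition}[Measures]
The \emph{length} $|E|$ of a formula or sequent $E$ is the number of occurrences of variables, constants and connectives in it. The number of its distinct subformulas is $\sub(E)$; this is the size of $E$ when written as a circuit.

A proof is a sequence of sequents, called lines, each of which may be used as a premise any number of times. Its \emph{length} is the sum of $|\Sigma|$, and its \emph{circuit size} the sum of $\sub(\Sigma)$, over its lines $\Sigma$. In a proof \emph{with substitution}, a line may also be any substitution instance of an earlier line.
\end{definition}

Circuit size never exceeds length. Proofs are without substitution unless we say otherwise.

We begin with a quantitative form of completeness. The argument is an elimination procedure in the style of Pratt \cite{Pratt}, with invariants of the same shape as in \cite{Sedlar}.

\begin{theorem}\label{thm:upper}
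Let $H$ be a finite set of sequents and let $\Sigma$ be valid in every $L$-model in which all members of $H$ are valid. Then $\Sigma$ has an $L$-derivation from $H$ of length $2^{O(n)}$, where $n$ is the total length of $H$ and $\Sigma$.
\end{theorem}
\begin{proof}
Let $\Phi$ be the set of subformulas of $H$ and $\Sigma$. To \emph{discard} a set $a\subseteq\Phi$ is to derive $\bigwedge a\vdash\bigvee(\Phi-a)$. We discard sets one at a time. At a given stage, let $W$ consist of the subsets of $\Phi$ not yet discarded, and put
\[
W_E=\{a\in W\mid E\in a\}\quad (E\in\Phi),\qquad
\phi_X=\bigvee_{a\in X}\bigwedge a\quad(X\subseteq W).
\]
Call a derivation \emph{short} if it adds $2^{O(n)}$ symbols to what has been written so far.

For every $\Gamma\subseteq\Phi$, there are short derivations of
\begin{equation}\label{eq:lattice}
\textstyle\bigwedge\Gamma\dashv\vdash\phi_X,\qquad\text{where }X=\{a\in W\mid\Gamma\subseteq a\}.
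\end{equation}
The right-to-left direction is immediate. For the other, derive $\bigwedge\Gamma'\vdash\phi_X\lor\bigvee\Delta$ for all disjoint $\Gamma',\Delta\subseteq\Phi$ with $\Gamma\subseteq\Gamma'$, by downward induction on the size of $\Gamma'\cup\Delta$. If $\Gamma'\cup\Delta=\Phi$, then $\Gamma'$ has been discarded or belongs to $X$. Otherwise take $E\in\Phi-(\Gamma'\cup\Delta)$, and use the fact that $C\land E\vdash D$ and $C\vdash D\lor E$ yield $C\vdash D$ by distributivity. There are at most $3^n$ pairs to consider. As a special case of \eqref{eq:lattice}, we have $E\dashv\vdash\phi_{W_E}$.

For $a,b\in W$, let $a\circ b$ consist of
\begin{itemize}
\item all $B\PR C\in\Phi$ such that $B\in a$ and $C\in b$;
\item all $C$ such that $B\in a$ and $B\LD C\in b$, or $C\RD B\in a$ and $B\in b$, for some $B$;
\item both $C$ and $B\LDI C$ whenever $B\in a$ and $B\LDI C\in b$;
\item both $C$ and $C\RDI B$ whenever $C\RDI B\in a$ and $B\in b$.
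\end{itemize}
If $L$ has Weak commutativity, replace this set by its union with $b\circ a$. In either case $(\bigwedge a)\PR(\bigwedge b)\vdash\bigwedge(a\circ b)$ has a short derivation. If $W\neq\emptyset$, define a model on $W$ by letting $Rabc$ iff $a\circ b\subseteq c$, and $V(p)=\{a\in W\mid p\in a\}$. By residuation, $\PR$ is monotone and distributes over finite disjunctions, including the empty one. Hence \eqref{eq:lattice} gives short derivations of
\begin{equation}\label{eq:product}
\phi_X\PR\phi_Y\vdash\phi_{X\PR Y}\qquad(X,Y\subseteq W).
\end{equation}

We claim that a member of $W$ can be discarded by a short derivation in each of the following situations:
\begin{itemize}
\item[(i)] $W_C\not\subseteq W_D$ for some $C\vdash D$ in $H$;
\item[(ii)] $L$ has Weak contraction and $a\circ a\not\subseteq a$ for some $a\in W$;
\item[(iii)] $\den{E}\neq W_E$ for some $E\in\Phi$.
\end{itemize}
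For (i) this is clear. For (ii), use $A\vdash A\land A\LD(A\PR A)\vdash A\PR A$ with $A=\bigwedge a$. For (iii), take a shortest such $E$ and put $Y=\den{E}$. The formula $E$ is not a variable. If it is a constant, a conjunction or a disjunction, then the lattice axioms and rules discard any $a$ on which $Y$ and $W_E$ differ.

\underline{$E=B\PR C$.} We have $Y=W_B\PR W_C\subseteq W_E$, so there is $a\in W_E-Y$. By \eqref{eq:lattice} and \eqref{eq:product}, $\bigwedge a\vdash E\vdash\phi_Y$. Since $Y$ is closed under supersets in $W$, every member of $Y$ contains a formula outside $a$. Thus $\phi_Y\vdash\bigvee(\Phi-a)$.

\underline{$E=B\LD C$.} Since $W_B\PR W_E\subseteq W_C$, we have $W_E\subseteq Y$. From $W_B\PR Y\subseteq W_C$ we derive $B\PR\phi_Y\vdash C$ and so $\phi_Y\vdash E$. This discards any $a\in Y-W_E$.

\underline{$E=B\LDI C$.} Since $W_B\PR W_E\subseteq W_C\cap W_E$, again $W_E\subseteq Y$. Put $Y'=Y\cap W_C$. Then $W_B\PR Y\subseteq Y'$, and so $\phi_{Y'}\vdash\phi_Y\vdash B\LD\phi_{Y'}$. As $\phi_{Y'}\vdash C$, induction and monotonicity give $\phi_{Y'}\vdash E$. Hence $\phi_Y\vdash B\LD C\land B\LD E\vdash E$, which discards any $a\in Y-W_E$.

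The right divisions are symmetric, and the claim is proved. After at most $2^n$ stages, either $W$ is empty or none of (i)--(iii) occurs. In the latter case we have an $L$-model in which $H$, and therefore $\Sigma$, is valid. Writing $\Sigma$ as $A\vdash B$, we get $W_A\subseteq W_B$ in both cases. We finish with $A\vdash\phi_{W_A}\vdash\phi_{W_B}\vdash B$.
\end{proof}

The next lemma reduces questions about other calculi and other measures to the size of single formulas in $L$-proofs. The transformations are standard in proof complexity; compare \cite{CookReckhow,Jerabek2009}.

\begin{lemma}\label{lem:transform}\mbox{}
\begin{itemize}
\item[(a)] Fix a calculus $K$ for $L$. Every $K$-proof can be turned into an $L$-proof of the same sequent, with at most a linear increase in the number of lines and at most a quadratic increase in length and in circuit size. The same holds for proofs with substitution.
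\item[(b)] If $\Sigma$ has an $L$-proof with substitution of circuit size $w$, then it has an $L$-proof without substitution in which each line has at most $w$ distinct subformulas.
\item[(c)] If $\Sigma$ has an $L$-proof with $k$ lines, then it has one in which each line has $O(k+|\Sigma|)$ distinct subformulas.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Theorem \ref{thm:upper}, each axiom and rule of $K$ has a fixed derivation in $L$. Replace each inference by the corresponding instance of that derivation. The instance has a bounded number of lines. Its length and circuit size are linear in those of the premises and the conclusion of the inference.

(b) Let the proof be $\Sigma_1,\ldots,\Sigma_k$ and put $w_i=\sum_{j\leq i}\sub(\Sigma_j)$. We show by induction on $i$ that, for every substitution $\sigma$, the sequent $\sigma\Sigma_i$ has a proof without substitution in which each line has at most $\sub(\sigma\Sigma_i)+w_{i-1}$ distinct subformulas. We may assume that $\sigma$ moves only variables occurring in $\Sigma_i$.

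The case of an axiom is trivial. If $\Sigma_i=\theta\Sigma_j$ with $j<i$, apply the induction hypothesis to $\Sigma_j$ and $\sigma\theta$. Otherwise $\sigma\Sigma_i$ follows by a rule of $L$ from premises of the form $\sigma\Sigma_j$ with $j<i$. A subformula of $\sigma\Sigma_j$ is either the $\sigma$-image of a subformula of $\Sigma_j$, or a subformula of $\sigma p$ for a variable $p$ moved by $\sigma$. In the second case it is a subformula of $\sigma\Sigma_i$. Hence
\[
\sub(\sigma\Sigma_j)+w_{j-1}\leq\sub(\sigma\Sigma_i)+\sub(\Sigma_j)+w_{j-1}\leq\sub(\sigma\Sigma_i)+w_{i-1},
\]
and the proofs given by the induction hypothesis can be combined. Finally, take $i=k$ and the identity substitution.

(c) For each line, fix the schema and the instantiation that justify it. Call a formula \emph{active} if it is a subformula of $\Sigma$, or the instance of a subformula of the schema in one of these justifications. There are $O(k+|\Sigma|)$ active formulas. Define $E^\dagger$ recursively: inactive formulas go to $\top$, active variables and constants are fixed, and $\dagger$ commutes with the main connective of an active compound formula. This map fixes $\Sigma$ and sends each inference to an instance of the same schema. Every subformula in the resulting proof is $\top$ or $E^\dagger$ for an active $E$.
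\end{proof}

\section{Monotone functions and iteration}\label{sec:sequents}

For a monotone function $f:\{0,1\}^n\to\{0,1\}$, let $\mF(f)$ and $\mC(f)$ be the least values of $|F|$ and $\sub(F)$, respectively, over lattice formulas $F$ computing $f$. These are the monotone formula size and the monotone circuit size of $f$.

\begin{definition}[Program]
A \emph{program} has finitely many Boolean registers, among them the inputs $y_1,\ldots,y_n$, and finitely many numbered instructions of the forms
\[
\text{``set $r$ to $c$ and go to $i$''},\qquad
\text{``if $r$, go to $i$, else go to $j$''},\qquad
\text{``accept''},\qquad\text{``reject''},
\]
where $r$ is a register and $c\in\{0,1\}$. No instruction sets an input. The program \emph{computes} $f$ iff, when started at its first instruction with the non-input registers at $0$, it accepts if $f(y)=1$ and rejects if $f(y)=0$. Its \emph{size} is the number of registers plus the number of instructions.
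\end{definition}

There is no bound on running time. In particular, functions computable in linear space have programs of size $O(n)$. Such a program copies its input and simulates a one-tape machine, keeping the tape in registers and the state and head position in the instruction number.

\begin{proposition}\label{prop:hard}
For infinitely many $n$, there are monotone functions $f_n$ of $n$ variables with programs of size $O(n)$ such that
\begin{itemize}
\item[(a)] $\mF(f_n)\geq 2^{\Omega(n)}$.
\end{itemize}
Likewise, for infinitely many $n$, there are monotone functions $g_n$ of $n$ variables with programs of size $O(n)$ such that
\begin{itemize}
\item[(b)] $\mC(g_n)\geq 2^{n^{1/2-o(1)}}$.
\end{itemize}
\end{proposition}
\begin{proof}
The lower bounds are published results, so only the programs need comment.

(a) Pitassi and Robere \cite{PitassiRobere} prove this bound for a family of monotone constraint satisfaction functions. Such a function is given by a finite alphabet, a set of unknowns and a list of tuples of unknowns. Its $n$ input bits form, for each tuple, a table of the permitted assignments to that tuple. Its value is $1$ iff some assignment to all unknowns is permitted by all tables. A program runs through the assignments with a counter of size $O(n)$. It consults each table by a decision tree with one leaf for each entry, so the trees have total size $O(n)$.

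(b) Cavalar, Kumar and Rossman \cite{CKR} prove this bound for the Harnik--Raz function. Here $n$ is prime and the input is a subset of $\mathbb{F}_n$. For suitable parameters $c<k=O(\sqrt n)$, the value is $1$ iff the input includes a set $\{Q(1),\ldots,Q(k)\}$ with at least $k/2$ elements, where $Q$ is a polynomial of degree less than $c$. Trying all $Q$ takes linear space.
\end{proof}

We now formalize Example \ref{ex:stock}. Fix a non-constant monotone function $f$ of $n$ variables and a program of size $m$ computing it. Note that $n\leq m$, $f(0^n)=0$ and $f(1^n)=1$.

We first place the program in a loop, called the \emph{controller}. At each step the controller receives a letter $b\in\{0,1\}$ and executes one instruction. It may use instructions of the additional form ``go to $i_b$'', where $i_0$ and $i_1$ may coincide. All other instructions ignore the letter.
\begin{itemize}
\item The instruction $\mathsf{home}$ goes to $\mathsf{wait}$ on letter $0$ and to the loading routine on letter $1$. The instruction $\mathsf{wait}$ goes to $\mathsf{home}$ on both letters.
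\item The loading routine, for $j=1,\ldots,n$, branches on a letter and sets $y_j$ to that letter. It then starts the program.
\item The accepting instructions of the program are replaced by one instruction $\acc$, and the rejecting ones by one instruction $\rej$. Both go to the reset routine.
\item The reset routine sets all registers to $0$, one by one, and goes to $\mathsf{home}$.
\end{itemize}
The controller has size $O(m)$. A \emph{configuration} $\kappa$ specifies the current instruction and the values of the registers; $y(\kappa)$ is the vector held in $y_1,\ldots,y_n$. Let $\kappa_0$ and $\kappa_1$ be the configurations at $\mathsf{home}$ and at $\mathsf{wait}$ with all registers $0$. If $\kappa$ is reachable from $\kappa_0$, then $f(y(\kappa))=1$ when $\kappa$ is at $\acc$, and $f(y(\kappa))=0$ when $\kappa$ is at $\rej$.

Describe a configuration by one bit for each register and one bit for each instruction, the latter saying whether the instruction is current. For a fixed letter $b$, the next values of these bits are given by Boolean formulas of total length $O(m)$. Indeed, the next value of a register $r$ is
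\[
\bigvee\{i\mid i\text{ sets }r\text{ to }1\}\ \lor\ \Big(r\land\bigwedge\{\neg i\mid i\text{ sets }r\text{ to }0\}\Big).
\]
The next value of the bit of instruction $j$ is a disjunction with one disjunct of the form $i$, $i\land r$ or $i\land\neg r$ for each jump from an instruction $i$ to $j$ available under $b$.

For every bit $e$ take two propositional variables $e^1$ and $e^0$, meaning that $e$ has value $1$ and $0$. By De Morgan's laws, their next values are given by lattice formulas $F_b(e^1)$ and $F_b(e^0)$, again of total length $O(m)$. Add variables $d_1,\ldots,d_n$ for the stock and a variable $\ok$ for the absence of an alarm, with
\begin{align*}
F_b(d_j)&:=(\acc^1\land y_j^1)\lor(\acc^0\land\ok\land d_j),\\
F_b(\ok)&:=\rej^0\lor\bigvee_{j\leq n}(y_j^0\land d_j).
\end{align*}
(The last disjunction is the test in the monotone Karchmer--Wigderson game \cite{KW}.)

Let $P$ be the set of all these variables. For $x\subseteq P$, let $\delta_b(x)$ be the set of $p\in P$ such that $F_b(p)$ is true when exactly the variables in $x$ are true. The maps $\delta_b$ preserve inclusion. We write $\langle\kappa,u,\varepsilon\rangle$ for the subset of $P$ that describes the configuration $\kappa$, gives the values $u\in\{0,1\}^n$ to $d_1,\ldots,d_n$ and gives the value $\varepsilon$ to $\ok$. Then $\delta_b\langle\kappa,u,\varepsilon\rangle=\langle\kappa',u',\varepsilon'\rangle$, where $\kappa'$ is the next configuration and
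\begin{equation}\label{eq:step}
u'=\begin{cases}
y(\kappa)&\text{if $\kappa$ is at $\acc$,}\\
u&\text{if $\kappa$ is not at $\acc$ and $\varepsilon=1$,}\\
0^n&\text{otherwise;}
\end{cases}
\qquad
\varepsilon'=0\ \text{ iff }\ \kappa\text{ is at $\rej$ and }u\leq y(\kappa).
\end{equation}

\begin{definition}[The sequent of $f$]
Put $x_0=\langle\kappa_0,1^n,1\rangle$ and $A_b=\bigwedge_{p\in P}\big(p\RD F_b(p)\big)$. The sequent $\Sigma_f$ is
\[
\textstyle\bigwedge x_0\ \vdash\ (A_0\lor A_1)\LDI\ok.
\]
\end{definition}

\begin{proposition}\label{prop:valid}
$\Sigma_f$ is valid and has length $O(m)$.
\end{proposition}
\begin{proof}
The bound on length follows from the construction. In any model, if $Rrst$ and $r\in\den{A_b}$, and all variables in $x\subseteq P$ are true at $s$, then all variables in $\delta_b(x)$ are true at $t$. It is therefore enough to show that every set obtained from $x_0$ by applications of $\delta_0$ and $\delta_1$ contains $\ok$.

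By induction, every such set is $\langle\kappa,u,1\rangle$ with $\kappa$ reachable from $\kappa_0$ and $f(u)=1$. For, by \eqref{eq:step}, the vector $u$ changes only at $\acc$, where $f(y(\kappa))=1$. At $\rej$ we have $f(y(\kappa))=0$, so $u\not\leq y(\kappa)$ by the monotonicity of $f$.
\end{proof}

The formulas $A_b$ require some variables to be true after a step, but they do not require any to be false. Accordingly, we write $x\to_b x'$ iff $\delta_b(x)\subseteq x'$. A \emph{walk} is a finite non-empty sequence of consecutive steps of this kind.

\begin{lemma}\label{lem:walk}
If $f(u)=f(v)$, then there is a walk from $\langle\kappa_0,u,1\rangle$ to $\langle\kappa_0,v,1\rangle$. If the common value is $0$, the walk can be chosen to visit a set not containing $\ok$.
\end{lemma}
\begin{proof}
If the value is $1$, follow the maps $\delta_b$ while the controller loads $v$, accepts and returns to $\kappa_0$. If the value is $0$, follow them while the controller loads $u$ and rejects. The step from $\rej$ leads to $\langle\kappa,u,0\rangle$, where $\kappa$ is at the beginning of the reset routine. Now $\delta_b\langle\kappa,u,0\rangle=\langle\kappa',0^n,1\rangle\subseteq\langle\kappa',v,1\rangle$. Step to the latter set and follow the maps $\delta_b$ until the controller is in $\kappa_0$.
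\end{proof}

\section{Non-standard models and lower bounds}\label{sec:lower}

We build a model from two cycles, one visiting all $u$ with $f(u)=1$ and the other visiting all $u$ with $f(u)=0$. Iteration will be allowed to jump from one cycle to the other. This makes $\Sigma_f$ fail, but it violates induction only for invariants that tell the cycles apart.

Fix an even number $h>0$. For $u\in\{0,1\}^n$, the \emph{pause at $u$} is the walk of $2h$ steps
\[
\langle\kappa_0,u,1\rangle\to_0\langle\kappa_1,u,1\rangle\to_1\langle\kappa_0,u,1\rangle\to_0\cdots\to_1\langle\kappa_0,u,1\rangle.
\]
For $c\in\{0,1\}$, arrange the pauses at all $u\in f^{-1}(c)$ in a circle, and join each to the next by a walk from Lemma \ref{lem:walk}. Let $Z_c$ be the set of positions of the resulting closed walk. Positions are distinct objects even when they carry the same subset of $P$, and $Z_0\cap Z_1=\emptyset$. Put $Z=Z_0\cup Z_1$.

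Each $s\in Z$ has a label $\lambda(s)\subseteq P$, a successor $s'$ on its cycle and a letter $\ell(s)$, with $\lambda(s)\to_{\ell(s)}\lambda(s')$. Some label in $Z_0$ omits $\ok$, and some label in $Z_1$ is $x_0$. We denote the positions of the pause at $u$ by $s_{u,k}$, where $-h\leq k\leq h$. Thus $s_{u,k}\in Z_{f(u)}$, and $\ell(s_{u,k})=k\bmod 2$ for $k<h$.

\begin{definition}[Non-standard model]
Let $S=Z\cup\{\alpha_0,\alpha_1\}$, with two new states $\alpha_0,\alpha_1$. The relation $R$ consists of
\begin{itemize}
\item the triples $\langle\alpha_{\ell(s)},s,s'\rangle$ and $\langle s,\alpha_{\ell(s)},s'\rangle$ for $s\in Z$;
\item all triples in $Z^3$, and the triples $\langle\alpha_b,\alpha_b,\alpha_b\rangle$ for $b\in\{0,1\}$.
\end{itemize}
Let $V(p)=\{s\in Z\mid p\in\lambda(s)\}\cup\{\alpha_0,\alpha_1\}$ for every variable $p$.

Call $X\subseteq S$ \emph{large} iff it meets $Z$ or contains both $\alpha_0$ and $\alpha_1$. Put
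\[
T_X=\{\langle s,t\rangle\mid Rrst\text{ for some }r\in X\},\qquad
J_X=\begin{cases}Z\times Z&\text{if $X$ is large,}\\ \emptyset&\text{otherwise,}\end{cases}
\]
and let $U_X$ be the transitive closure of $T_X\cup J_X$. The \emph{non-standard value} $[E]\subseteq S$ of a formula is defined by the clauses for $\den{E}$, except that
\[
[A\LDI B]=[B\RDI A]=\{s\mid t\in[B]\text{ whenever }\langle s,t\rangle\in U_{[A]}\}.
\]
A sequent $A\vdash B$ \emph{holds} iff $[A]\subseteq[B]$.
\end{definition}

The relation $R$ satisfies $Rsss$ and $Rstu\Rightarrow Rtsu$. In particular, $[A\LD B]=[B\RD A]$, and this is the set of states whose $T_{[A]}$-successors are all in $[B]$. Note also that $T_X$ never leads out of $Z$, and that $\langle s,s'\rangle\in T_X$ for all $s\in Z$ if $X$ is large.

\begin{lemma}\label{lem:sound}\mbox{}
\begin{itemize}
\item[(a)] All axioms of $L$ hold, and all rules other than the two induction rules preserve holding.
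\item[(b)] If the premise of an induction with invariant $X$ holds and its conclusion does not, then $[X]\cap Z$ is $Z_0$ or $Z_1$.
\item[(c)] $\Sigma_f$ does not hold.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The axioms and rules that do not mention iteration are correct for arbitrary subsets of $S$, since $\langle S,R,V\rangle$ is an $L$-model. By symmetry, it remains to consider $\LDI$. Distribution over $\land$ is immediate. The monotonicity rule is correct because $X\subseteq X'$ implies $U_X\subseteq U_{X'}$. The two fixed point axioms follow from
\[
U_X=T_X\cup(T_X\,;U_X),
\]
where ``$;$'' is composition of relations. The right-to-left inclusion is clear. Conversely, if $X$ is large, then every state of $Z$ has a $T_X$-successor in $Z$, so $J_X\subseteq T_X\,;J_X$. Hence any non-empty chain of $T_X$-steps and $J_X$-steps can be replaced by one with the same endpoints that begins with a $T_X$-step.

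(b) Let the premise be $X\vdash A\LD X$ or $X\vdash X\RD A$. It says that $[X]$ is closed under $T_{[A]}$. If $[X]$ were also closed under $J_{[A]}$, the conclusion would hold. So $[A]$ is large and $[X]\cap Z$ is neither empty nor equal to $Z$. Since $[A]$ is large, $[X]\cap Z$ is closed under $s\mapsto s'$. It is therefore one of the two cycles.

(c) The triples of $R$ beginning with $\alpha_b$ are $\langle\alpha_b,\alpha_b,\alpha_b\rangle$ and the $\langle\alpha_b,s,s'\rangle$ with $\ell(s)=b$. All variables are true at $\alpha_b$, and $\delta_b(\lambda(s))\subseteq\lambda(s')$ if $\ell(s)=b$. Thus $\alpha_b\in[A_b]$, and $[A_0\lor A_1]$ is large. Consequently, $U_{[A_0\lor A_1]}$ relates a state labelled by $x_0$ to a state whose label omits $\ok$.
\end{proof}

Next we show that, in the middle of a pause, every formula behaves as a lattice formula that is no longer than itself. Let $\hgt(E)$ be the height of the syntax tree of $E$, with variables and constants of height $0$.

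\begin{lemma}[Pause Lemma]\label{lem:pause}
For every formula $E$ there are lattice formulas $E^{(0)},E^{(1)}$ in $d_1,\ldots,d_n$ such that $|E^{(i)}|\leq|E|$, $\sub(E^{(i)})\leq2\sub(E)$ and
\[
s_{u,k}\in[E]\quad\text{iff}\quad E^{(k\bmod 2)}(u)=1
\]
for all $u\in\{0,1\}^n$ and all $k$ with $|k|+\hgt(E)<h$.
\end{lemma}
\begin{proof}
Induction on $E$. The definition of $E^{(i)}$ may depend on the model, but not on $u$ or on the particular $k$ of parity $i$. In the verifications, $s=s_{u,k}$ and $i=k\bmod2$. If $E$ is compound, the induction hypothesis applies to its immediate subformulas at $k-1$, $k$ and $k+1$. Let $\gamma_C$ be $\top$ if $Z\subseteq[C]$ and $\bot$ otherwise.

Put $d_j^{(i)}=d_j$. The truth value at $s$ of any other variable, or of a constant, depends only on $i$, and we translate it by that value. The translation commutes with $\land$ and $\lor$.

\underline{$E=B\LD C$ or $E=C\RD B$.} If $[B]$ meets $Z$, then the $T_{[B]}$-successors of $s$ are exactly the states of $Z$, and we put $E^{(i)}=\gamma_C$. Suppose that $[B]$ does not meet $Z$. If $\alpha_i\notin[B]$, there are no successors and we put $E^{(i)}=\top$. If $\alpha_i\in[B]$, the only successor is $s_{u,k+1}$ and we put $E^{(i)}=C^{(1-i)}$.

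\underline{$E=B\LDI C$ or $E=C\RDI B$.} If $[B]$ is large, then the $U_{[B]}$-successors of $s$ are exactly the states of $Z$, and we put $E^{(i)}=\gamma_C$. Suppose that $[B]$ is not large. If $\alpha_i\notin[B]$, there are no successors and we put $E^{(i)}=\top$. Otherwise $[B]=\{\alpha_i\}$. The only $T_{[B]}$-successor of $s$ is then $s_{u,k+1}$. Since $k+1<h$, this state has the letter $1-i$, so it has no $T_{[B]}$-successor. We put $E^{(i)}=C^{(1-i)}$.

\underline{$E=B\PR C$.} If both $[B]$ and $[C]$ meet $Z$, put $E^{(i)}=\top$. Otherwise the only triples that can witness $s\in[E]$ are $\langle\alpha_{1-i},s_{u,k-1},s\rangle$ and $\langle s_{u,k-1},\alpha_{1-i},s\rangle$. Let $E^{(i)}$ be the disjunction that includes $C^{(1-i)}$ if $\alpha_{1-i}\in[B]$, includes $B^{(1-i)}$ if $\alpha_{1-i}\in[C]$, and has no other disjuncts.

Each clause uses a translation of each argument at most once and adds at most one symbol. Hence $|E^{(i)}|\leq|E|$. Moreover, every subformula of $E^{(i)}$ is $D^{(0)}$ or $D^{(1)}$ for a subformula $D$ of $E$, which gives the second bound.
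\end{proof}

\begin{theorem}\label{thm:invariant}
Let $f$ be a non-constant monotone function with a program of size $m$. Then $\Sigma_f$ is a valid sequent of length $O(m)$, and every $L$-proof of $\Sigma_f$ contains an induction whose invariant $X$ satisfies
\[
|X|\geq\mF(f)\qquad\text{and}\qquad\sub(X)\geq\mC(f)/2.
\]
\end{theorem}
\begin{proof}
The first claim is Proposition \ref{prop:valid}. Given a proof, choose an even $h$ greater than the height of every formula in it, and form the non-standard model. By Lemma \ref{lem:sound}, some line does not hold, and the first such line is the conclusion of an induction whose invariant $X$ satisfies $[X]\cap Z=Z_c$ for some $c$. Since $s_{u,0}\in Z_{f(u)}$, the Pause Lemma shows that $X^{(0)}(u)=1$ iff $f(u)=c$. The case $c=0$ is impossible, as a lattice formula cannot be true at $0^n$ and false at $1^n$. So $X^{(0)}$ computes $f$. Therefore $\mF(f)\leq|X^{(0)}|\leq|X|$ and $\mC(f)\leq\sub(X^{(0)})\leq2\sub(X)$.
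\end{proof}

\begin{theorem}\label{thm:length}
For infinitely many $n$, there is a valid sequent of length $O(n)$, with one occurrence of iterative division, all of whose $L$-proofs contain an invariant of length $2^{\Omega(n)}$. In any fixed calculus for $L$, all proofs of these sequents have length $2^{\Omega(n)}$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:invariant} to the functions $f_n$ of Proposition \ref{prop:hard}. The second claim follows by Lemma \ref{lem:transform}(a).
\end{proof}

\begin{theorem}\label{thm:subst}
For infinitely many $n$, there is a valid sequent of length $O(n)$, with one occurrence of iterative division, such that in any fixed calculus for $L$
\begin{itemize}
\item[(a)] all its proofs with substitution have circuit size, and hence length, at least $2^{n^{1/2-o(1)}}$;
\item[(b)] all its proofs without substitution have at least $2^{n^{1/2-o(1)}}$ lines.
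\end{itemize}
\end{theorem}
\begin{proof}
Take $\Sigma_{g_n}$, with $g_n$ as in Proposition \ref{prop:hard}. By Lemma \ref{lem:transform}(a), it suffices to consider $L$ itself. If there is a proof with substitution of circuit size $w$, then Lemma \ref{lem:transform}(b) and Theorem \ref{thm:invariant} give $\mC(g_n)\leq 2w$. If there is a proof without substitution that has $k$ lines, then Lemma \ref{lem:transform}(c) and Theorem \ref{thm:invariant} give $\mC(g_n)=O(k+n)$.
\end{proof}

\begin{remark}
The reduction is linear, so any stronger monotone circuit bound for a function computable in linear space improves Theorem \ref{thm:subst}. For example, Theorem 4 of Sheshadri's recent preprint \cite{Sheshadri} gives a bound of $2^{\Omega(\sqrt n)}$ for a monotone family in logspace-uniform $\mathrm{NC}^2$. Using that family in place of $g_n$ turns both bounds of Theorem \ref{thm:subst} into $2^{\Omega(\sqrt n)}$.
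\end{remark}

\section{Conclusion}\label{sec:conclusion}

Theorems \ref{thm:upper} and \ref{thm:length} show that the exponentially long invariants in Sedl\'ar's completeness proof are optimal in the worst case, up to a constant factor in the exponent. No finite choice of rules preserving validity in models avoids proofs of that length. By Theorem \ref{thm:subst}, proofs remain exponentially large when subformulas can be shared and proved sequents can be reused under substitution. For that setting, our results leave a gap between exponents of about $\sqrt n$ and $O(n)$.

The lower bounds depend on the combination of induction with a language that lacks negation. Induction forces all the information about $f$ into a single formula, which is why substitution does not help. The absence of negation makes the extracted formula monotone. If Boolean negation is added, the same argument extracts a Boolean formula for $f$ or its complement. To conclude, one would then need superpolynomial lower bounds for unrestricted formulas or circuits, which are not available. In particular, our results give no lower bound for the substitution systems of classical modal or dynamic logics.

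Two questions remain close to the present setting. Our calculi consist of rules that preserve validity in each model, and we do not know whether finitely many rules that are merely admissible could avoid large invariants. Also, the non-standard model does not satisfy the Success axiom $A\LD B\vdash A\LD(A\land B)$, which \cite{Sedlar} proposes for information update. It would be interesting to know whether the same bounds hold for that extension.

\end{document}
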